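# Separating index from linear covariates in ultra high-dimensional longitudinal data: the computational sample size under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fitting a partially linear single-index model requires assigning each important covariate to the index or to the linear part. Green *et al.* (2021) left open how to learn this partition from ultra high-dimensional longitudinal data. We study how many subjects it takes for Gaussian covariates with separable covariance and continuous responses whose light-tailed residuals contain Gaussian noise. Suppose that $s$ important covariates have been selected with correct signs, and that $k$ of them enter the index with coefficients of order $k^{-1/2}$. The critical sample size is $k/\Phi'(\max\{1/k,k/s\})$, up to logarithmic factors outside and inside $\Phi'$. Here $\Phi$ is an explicit power series determined by the link and the within-subject dependence. Above this size and above $s$, a polynomial-time algorithm recovers the partition without knowing the link, the error distribution or the covariances. Below it, for every link, efficient statistical query algorithms do essentially no better than guessing on a family of models with independent covariates, provided that $k$ and $s/k$ exceed a polylogarithmic level. We prove a related bound for U-statistics under an integrability condition. On the same family, for a sequence of uniformly smooth, strictly increasing links, variable selection is easy, yet both classes of procedures fail to find the partition at every polynomial sample size.

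**KEYWORDS**

computational lower bound, longitudinal data, oracle property, single-index model, sliced inverse regression, structure identification

## 1 | INTRODUCTION

Longitudinal genomic studies often aim to learn both which predictors matter and which of them act together. A motivating example is the yeast cell cycle analysis of Green *et al.* (2021), where repeated measurements of gene expression are related to the binding of many transcription factors. Some factors, such as MBP1 and SWI6, are known to cooperate. Others may simply add their own effects. A list of selected factors does not distinguish these two roles.

The partially linear single-index model makes the distinction precise. For a subject with response vector $Y$ and covariate matrix $X$, let

$$E(Y\mid X)=h(X\delta)+X\beta,\qquad \delta_l\beta_l=0\ \text{ for every } l, \tag{1}$$

where the unknown link $h$ acts componentwise. Covariates with $\delta_l\neq0$ interact through $h$, and those with $\beta_l\ne0$ do not. Green *et al.* take the two lists of candidates as given. They show that penalized generalized estimating equations (GEE) have an approximate root with the oracle property, even when both lists are exponentially long. Their discussion names the automatic choice of the lists as an open problem.

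One might hope that this choice costs little more than variable selection. We show when this is so and when it is not, for Gaussian designs and continuous responses satisfying the assumptions of Section 2. Let $s$ be the number of important covariates and $k$ the number in the index, with index coefficients of order $k^{-1/2}$. The governing quantity is

$$n_*=\frac{k}{\Phi'(t_*)},\qquad t_*=\max\Big(\frac1k,\frac ks\Big), \tag{2}$$

where $\Phi$ measures how the residual from the best linear fit depends on the index.

The reason for (2) is as follows. The linear fit contains the vector $a\delta+\beta$, for a scalar $a$, but does not say how it splits. To test whether a covariate is in the index, we can look for its interaction with a *probe*, meaning an observable variable correlated with the index. A single index covariate is a probe with squared correlation of order $1/k$. The signed sum of all selected covariates is a probe with squared correlation of order $k/s$. A probe with squared correlation $t$ yields information of order $\Phi'(t)/k$ per subject.

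Our contribution is to prove that these two probes suffice and that, in a standard model of computation, nothing does better. Both statements hold up to logarithmic factors in $n$ and $t_*$.

* Theorem 1 recovers the partition from $\max(n_*,s)$ subjects, once selection and sign recovery succeed. The algorithm adapts to the link and to all covariances.
* Theorem 2 gives a matching lower bound for statistical query algorithms, for every admissible link and error distribution, when $t_*$ is polylogarithmically small.
* Theorem 3 gives a related bound for U-statistics with arbitrary kernels, under an integrability condition.

The lower bounds are unconditional, but they concern these classes of procedures and not all polynomial-time algorithms.

The cost can be large. Take independent time-invariant covariates, equal effects, $k=\sqrt s$, Gaussian errors and the increasing link $h(u)=u+u^2e^{-u^2}$. Selection among $p$ covariates needs about $s\log p$ subjects, whereas $n_*$ is of order $s^2$. Section 5 also shows that a gap arises for every bounded departure from linearity as its amplitude tends to zero, and that $n_*$ has no polynomial bound over a class of smooth increasing links.

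Structure identification has been studied for additive models by Zhang *et al.* (2011) and Lian *et al.* (2015). Lian and Liang (2016) separate index from linear covariates with two penalties. Their criterion is nonconvex, and its asymptotic theory does not determine when the partition can be computed.

The closest computational results concern models without a linear part. Damian *et al.* (2024) introduced the generative exponent $r$, and $\Phi$ is a multivariate version of their Hermite expansion, applied to residuals. Chen *et al.* (2026) obtain the threshold $k^r$ for a $k$-sparse index when $k$ is below the square root of the dimension. For a fixed link, one visit and $k\ll\sqrt s$, formula (2) has the same form. Their result does not cover $k>\sqrt s$, where the linear fit reveals part of the index and estimation becomes harder than detection. Such gaps are known for planted submatrices, tensors and hypergraphs (Schramm and Wein, 2022; Luo and Zhang, 2022; Fu and Sohn, 2026). To our knowledge, matching computational bounds for the partition problem are new.

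## 2 | MODEL

### 2.1 | Partially linear single-index models with unknown partition

We observe $n$ independent copies of $(X,Y)$, where $Y\in\mathbb R^m$ and $X\in\mathbb R^{m\times p}$ satisfy (1). Let $I$ be the support of $\delta$, and let $A$ be the union of the supports of $\delta$ and $\beta$. Write

$$k=|I|,\qquad s=|A|,\qquad L=\log\max(n,s).$$

The number of visits $m$ and a constant $C_0\ge2$ are fixed. Everything else, including $h$, may change with $n$. Positive constants $c,C$ depend only on $m$ and $C_0$, and in the examples also on the quantities declared fixed there.

**(A1)** $X$ is centered Gaussian with $\operatorname{cov}(X_{jl},X_{j'l'})=\Psi_{jj'}\Sigma_{ll'}$, where $\Psi$ is a correlation matrix. The eigenvalues of $\Sigma$ and the nonzero eigenvalues of $\Psi$ lie in $[1/C_0,C_0]$. The index is normalized by $\delta^{\mathrm T}\Sigma\delta=1$.

Time-invariant covariates correspond to $\Psi$ of rank one. Put $U=X\delta$ and define

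$$a=E\{U_1h(U_1)\},\qquad g(u)=h(u)-au,\qquad \theta=a\delta+\beta,\qquad R=Y-X\theta .$$

Then $E(R\mid X)=g(U)$ and $R$ is uncorrelated with $X$. Thus $\theta$ is the coefficient of the best linear predictor.

**(A2)** We have $a\ne0$ and $R=R^\circ+\sigma Z$, where $\sigma=1/C_0$ and $Z\sim N(0,\mathrm{Id}_m)$ is independent of $(X,R^\circ)$. The conditional law of $R^\circ$ given $X$ depends only on $U$, and $E\exp(\|R^\circ\|/C_0)\le2$.

Apart from the component $\sigma Z$, the errors may have arbitrary within-subject dependence, and this dependence may vary with the index. Every nonconstant monotone link has $a\ne0$, but monotonicity is not assumed.

Since $A$ is the support of $\theta$, selecting it is a sparse linear regression problem. By conditioning on $(U,R)$, one sees that the empirical covariances between the first-visit covariates and $R_1$ are uniformly $O_p(\sqrt{\log p/n})$. Hence, if $s\log p=o(n)$, the Lasso has error $O_p(\sqrt{s\log p/n})$ (Bickel *et al.*, 2009; Raskutti *et al.*, 2010). Thresholding then finds $A$ when the nonzero $|\theta_l|$ are of larger order. If $\Sigma=\mathrm{Id}$ and $\log p=o(n)$, the empirical marginal covariances estimate $\theta$ with uniform error $O_p\{(1+\|\theta\|)\sqrt{\log p/n}\}$.

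### 2.2 | The information in the residuals

Let $d$ be the rank of $\Psi$. Write $\Psi=BB^{\mathrm T}$, where $B$ is $m\times d$ with orthogonal columns, so that $U=BW$ with $W\sim N(0,\mathrm{Id}_d)$. Let $f(y\mid w)$ be the density of $R$ given $W=w$, and let $f(y)$ be its marginal density.

For the orthonormal Hermite polynomials $H_\gamma$ on $\mathbb R^d$, set $\zeta_\gamma(R)=E\{H_\gamma(W)\mid R\}$ and

$$\lambda_j^2=\sum_{|\gamma|=j}E\zeta_\gamma(R)^2=\sum_{|\gamma|=j}\int\frac{[E\{H_\gamma(W)f(y\mid W)\}]^2}{f(y)}\,dy,\qquad \Phi(t)=\sum_{j\ge1}\lambda_j^2t^j. \tag{3}$$

The series converges for $0\le t<1$. Its value is the chi-squared information between $R$ and a Gaussian copy of $W$ having squared correlation $t$ with $W$.

We define $\lambda_{*j}^2$ and $\Phi_*$ in the same way, with the denominator $f(y)$ replaced by $\operatorname{ess\,inf}_w f(y\mid w)$. These enter only the bound for U-statistics.

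## 3 | SAMPLE SIZE FOR RECOVERING THE PARTITION

Section 4 defines an estimator $\hat I$ from any selected set $\hat A$. Let

$$\delta_{\min}=\min_{l\in I}|\delta_l|,\qquad \alpha=\max\big(\|\delta\|_\infty,\ \|\delta\|_1/\sqrt s\big).$$

**Theorem 1.** ***(Exact recovery)*** *Assume (A1)-(A2), $n\to\infty$ and $P(\hat A=A)\to1$. Suppose that $n\ge sL^{11}$, that $\min_{l\in A}|\theta_l|\ge2L/\sqrt n$, and that*

$$n\,\delta_{\min}^2\,\Phi'(\alpha^2/L^5)\ge L^{12m+10}. \tag{4}$$

*Then $P(\hat I=I)\to1$.*

Consequently any estimator refitted on $(\hat I,\hat A\setminus\hat I)$ equals its oracle version with probability tending to one. This includes spline GEE with any working correlation. If $\delta_{\min}\ge c_1/\sqrt k$, then $\alpha^2\ge c_1^2t_*$, so (4) gives the upper half of (2).

For the lower bounds, fix any $h$, $\Psi$ and $f(y\mid w)$ allowed by (A1)-(A2). Let $\Sigma=\mathrm{Id}$ and $A=\{1,\dots,s\}$. Suppose $s=kb$ for an integer $b\ge2$, and divide $A$ into $k$ blocks of size $b$. The *planted family* consists of the models

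$$\delta=k^{-1/2}\mathbf 1_I,\qquad \beta=ak^{-1/2}\mathbf 1_{A\setminus I}, \tag{5}$$

where $I$ contains one covariate from each block. We draw $I$ uniformly and reveal everything else to the statistician.

All members of this family have the same $\theta$. For $|a|\ge1$, marginal screening would find $A$ as soon as $n/(s\log p)\to\infty$. With unlimited computation the partition is also accessible.

**Proposition 1.** ***(Exhaustive search)*** *Let $\mathcal H=\int\operatorname{var}\{f(y\mid W)^{1/2}\}\,dy$. If $n\ge2k\log s/\mathcal H$, maximum likelihood over the planted family finds $I$ with probability at least $1-1/(s-1)$.*

A *statistical query algorithm with sample size $n$* (Feldman *et al.*, 2017) adaptively chooses functions $\phi(X,Y)\in[0,1]$. For each one, an oracle returns a number within

$$\max\big\{1/n,\ \sqrt{\mu(1-\mu)/n}\big\}$$

of $\mu=E\phi$. Computation between queries is unrestricted. This models procedures that, like iterative GEE solvers, use the data through averages over subjects and rely on those averages only up to sampling error.

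**Theorem 2.** ***(Statistical query lower bound)*** *Consider the planted family under (A1)-(A2), with $s$ larger than a constant depending on $m$ and $C_0$. Let $M\ge L^2$ and suppose that*

$$t:=\frac{4k}{s}+\frac{4M}{k}\le L^{-3},\qquad n\le\frac{k}{200\,M\,\Phi'(t)}.$$

*For every algorithm making at most $e^{M/2}$ queries, there is a valid oracle under which its output agrees, with probability at least $1-2e^{-M/2}$, with an output independent of $I$. In particular, if it returns $k$ elements of $A$, the expected fraction of them lying in $I$ is at most $k/s+2e^{-M/2}$.*

The choice $M=L^2$ permits more queries than any polynomial in $n$ and $s$. When $8t_*\le L^{-5}$, it excludes all $n\le k/\{200L^2\Phi'(8L^2t_*)\}$. This is the lower half of (2).

The next result concerns the actual sample. Write $z_i$ for the data of subject $i$. A statistic has *order at most $D$* if

$$T=\sum_{|S|\le D}T_S(z_i:i\in S)$$

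for arbitrary square-integrable kernels $T_S$. This class contains all U-statistics of order $D$ and all polynomials of degree $D$ in bounded sample averages. Kunisky (2024) studies it for testing, under the name low coordinate degree.

**Theorem 3.** ***(Lower bound for U-statistics)*** *Consider the planted family under (A1)-(A2), and assume $\Phi_*(1)\le e^L$. Let $D\ge1$ satisfy*

$$t:=\frac ks+\frac{12D^2L}{k}\le\frac12,\qquad \varrho:=\frac{96D^4L\,n\,\Phi_*'(t)}{k}\le\frac12 .$$

*Then every nonconstant statistic $T$ of order at most $D$ and every $l\in A$ satisfy*

$$\operatorname{corr}^2\{T,1(l\in I)\}\le(4\varrho+2e^{-L})\,k/s .$$

Proofs are given in the Web Appendices after the references.

## 4 | ALGORITHM

### 4.1 | Slicing on residuals and probes

Keep only the columns in $\hat A$, and write $s$ for their number. Split the subjects into four groups of size $n_1=\lfloor n/4\rfloor$. Let $x_i$ be the covariate vector at the first visit.

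1. From group 1, compute the least squares coefficient $\hat\theta$ of $Y_{i1}$ on $x_i$. Let $\mathcal U=\{e_1,\dots,e_s,\operatorname{sign}(\hat\theta)/\sqrt s\}$, where the $e_l$ are the coordinate vectors.

2. From group 2, compute $\hat\Omega=(n_1-s+1)(\sum_i x_ix_i^{\mathrm T})^{-1}$.

3. For each $l$ and each $u\in\mathcal U$, let $\hat C_{lu}$ be the average over group 3 of $(X_i\hat\Omega e_l)(X_i\hat\Omega u)^{\mathrm T}$.

4. For each subject in group 4, draw independent $N_i,N_i'\sim N(0,\mathrm{Id}_m)$. For each pair $(l,u)$ form the residual, the probe and the test variable
$$\hat R_i=Y_i-X_i\hat\theta,\qquad P_i=L^{-2}X_i\hat\Omega u+N_i,\qquad \xi_i=X_i\hat\Omega e_l-L^{-2}\hat C_{lu}N_i+N_i' .$$

5. Divide $\mathbb R^{2m}$ into cubic cells of side $L^{-4}$. Put $l$ in $\hat I$ if, for some $u$ and some occupied cell $\mathcal C$,
$$\Big\|\sum_{i:(\hat R_i,P_i)\in\mathcal C}\xi_i\Big\|>L^2\sqrt{\#\{i:(\hat R_i,P_i)\in\mathcal C\}}. \tag{6}$$

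After selection, this takes $O(ns^2)$ arithmetic operations, apart from sorting.

Step 5 is a form of sliced inverse regression (Li, 1991) in which we slice on the residual and the probe together. The probe plays the role of a warm start in single-index learning (Ben Arous *et al.*, 2021). The noise $N_i$ cancels the correlation between the test variable and the probe, as in data fission (Leiner *et al.*, 2025). A linear covariate therefore has a test variable that is nearly independent of the slices.

### 4.2 | Tuning parameters

The noise level, cell width and threshold depend only on the sample size. The algorithm does not use $k$, $h$, $\Phi$, $\Psi$, $\Sigma$ or the error correlation. The powers of $L$ were chosen to make one proof work for all links. They are not recommendations for moderate samples.

## 5 | EXAMPLES

In this section $Y=h(X\delta)+X\beta+\epsilon$, where $\epsilon\sim N(0,\Sigma_\epsilon)$ is independent of $X$. The matrices $\Psi$ and $\Sigma_\epsilon$ are fixed, and $\Sigma_\epsilon$ is nonsingular. The calculations are in Web Appendix D.

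**Example 1.** *(A fixed link)* Let $h$ be fixed and nonlinear, with at most quadratic growth and $a\ne0$. Let $r$ be the least $j$ with $\lambda_j>0$. Then

$$n_*\asymp k\,\min(k,\ s/k)^{r-1}\qquad\text{when } t_*\le1/2,$$

while exhaustive search over the planted family needs $O(k\log s)$ subjects.

If $r=1$, or if $k/s$ is bounded below, Theorem 1 finds the partition with nearly $s$ subjects. For $r\ge3$, $n_*$ is largest at $k=\sqrt s$, where it is of order $s^{r/2}$. With time-invariant covariates, every $r\ge2$ occurs for a smooth strictly increasing link. The link $h(u)=u+u^2e^{-u^2}$ has $r=4$.

**Example 2.** *(Weak curvature)* Let $h(u)=u+\tau g_0(u)$ with $0<\tau\le1$. Here $g_0$ is fixed, bounded and nonconstant, and $E\{U_1g_0(U_1)\}=0$. Exhaustive search needs $O(k\tau^{-2}\log s)$ subjects. In contrast, for $t_*\le1/2$,

$$n_*\ \ge\ c\,\frac{k}{\tau^2}\min\Big(k,\ \frac sk,\ \frac1{\tau^2}\Big). \tag{7}$$

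Both Theorems 2 and 3 yield this bound, up to their logarithmic factors and powers of $D$. So the gap does not require a specially constructed link.

The reverse inequality holds whenever $E\{(U_1^2-1)g_0(U_1)\}\ne0$ and $E\{U_1g_0(U_1)^2\}\ne0$. The three terms in (7) then correspond to three familiar searches: for pairwise interactions, for interactions with an overall score, and for effects on the residual variance. The last is related to the role of powers of the link at high noise found by Defilippis *et al.* (2026).

**Example 3.** *(No polynomial sample size)* Let the covariates be time-invariant, let $k=\sqrt s$, and fix an integer $q\ge1$. Put

$$h(u)=u+\frac{\cos(\omega u)}{2\omega^{q}},\qquad \omega=\log s .$$

Then $1/2\le h'\le3/2$, and the first $q$ derivatives of $h$ are bounded uniformly in $s$. In the planted family, marginal screening selects $A$ from about $s\log p$ subjects. Given the partition, least squares estimates $\delta$ consistently from $sL^{11}$ subjects, by Lemma 1 below. Exhaustive search finds the partition from $O(k\log^{2q+1}s)$ subjects.

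However, $\Phi_*'(t)\le Cs^{-(\log s)/2}$ for $t\le1/4$. Theorems 2 and 3, with $M=L^2$ and $D=\lfloor L^2\rfloor$, therefore apply for large $s$ whenever $n$ is bounded by a fixed power of $s$. For these procedures, smoothness and monotonicity cannot replace knowledge of the partition.

## 6 | DISCUSSION

In this paper we have shown that assigning covariates to the two parts of model (1) is a separate problem from selecting them, with its own sample size. Under (A1)-(A2), formula (2) describes that size up to logarithmic factors. The link and the within-subject dependence enter only through $\Phi$. For a fixed link the assignment is cheap when the index contains a fixed fraction of the important covariates. It can be very costly when a small cooperating group is hidden among many additive effects of the same size.

Queries and kernels may be arbitrary functions of a subject's data. The lower bounds therefore remain valid when only $1(Y_{ij}>0)$ is observed, which covers correlated probit responses. We have not proved a matching upper bound for discrete responses. That case, non-Gaussian designs and the removal of the logarithmic factors remain open.

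## REFERENCES

Ben Arous, G., Gheissari, R. and Jagannath, A. (2021) Online stochastic gradient descent on non-convex losses from high-dimensional inference. *Journal of Machine Learning Research*, 22(106), 1–51.

Bickel, P.J., Ritov, Y. and Tsybakov, A.B. (2009) Simultaneous analysis of Lasso and Dantzig selector. *The Annals of Statistics*, 37, 1705–1732.

Chen, S., Wu, B., Lu, M., Yang, Z. and Wang, T. (2026) Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Damian, A., Pillaud-Vivien, L., Lee, J.D. and Bruna, J. (2024) Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Defilippis, L., Krzakala, F., Loureiro, B. and Maillard, A. (2026) A noise sensitivity exponent controls large statistical-to-computational gaps in single- and multi-index models. arXiv:2603.17896.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017) Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), Article 8.

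Fu, D. and Sohn, Y. (2026) Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113.

Green, B., Lian, H., Yu, Y. and Zu, T. (2021) Ultra high-dimensional semiparametric longitudinal data analysis. *Biometrics*, 77, 903–913.

Kunisky, D. (2024) Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing. arXiv:2403.07862.

Leiner, J., Duan, B., Wasserman, L. and Ramdas, A. (2025) Data fission: splitting a single data point. *Journal of the American Statistical Association*, 120, 135–146.

Li, K.-C. (1991) Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 316–327.

Lian, H. and Liang, H. (2016) Separation of linear and index covariates in partially linear single-index models. *Journal of Multivariate Analysis*, 143, 56–70.

Lian, H., Liang, H. and Ruppert, D. (2015) Separation of covariates into nonparametric and parametric parts in high-dimensional partially linear additive models. *Statistica Sinica*, 25, 591–607.

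Luo, Y. and Zhang, A.R. (2022) Tensor clustering with planted structures: statistical optimality and computational limits. *The Annals of Statistics*, 50, 584–613.

Raskutti, G., Wainwright, M.J. and Yu, B. (2010) Restricted eigenvalue properties for correlated Gaussian designs. *Journal of Machine Learning Research*, 11, 2241–2259.

Schramm, T. and Wein, A.S. (2022) Computational barriers to estimation from low-degree polynomials. *The Annals of Statistics*, 50, 1833–1858.

Sohn, Y. and Wein, A.S. (2025) Sharp phase transitions in estimation with low-degree polynomials. arXiv:2502.14407.

Zhang, H.H., Cheng, G. and Liu, Y. (2011) Linear or nonlinear? Automatic structure discovery for partially linear models. *Journal of the American Statistical Association*, 106, 1099–1112.

## SUPPORTING INFORMATION

## Web Appendix A | Proof of Theorem 1

On the event $\hat A=A$, the algorithm agrees with the one run on $A$. We analyze the latter and delete all other columns. Throughout, $n$ is large. Let $\Delta=\theta-\hat\theta$, and let $C_{lu}$ be the mean of $\hat C_{lu}$ given groups 1 and 2.

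### A.1 | The preliminary estimates

**Lemma 1.** *With probability tending to one, $\|\Delta\|_\infty\le L/\sqrt n$, $\Delta^{\mathrm T}\Sigma\Delta\le L^{-10}$ and $\|\hat\Omega\|\le C$. Moreover, for all $l$ and $u\in\mathcal U$, each of*

$$|\Delta^{\mathrm T}\Sigma\delta|,\qquad|\Delta^{\mathrm T}\Sigma\hat\Omega u|,\qquad|\delta^{\mathrm T}\Sigma\hat\Omega u-\delta^{\mathrm T}u|,\qquad\|\hat C_{lu}-C_{lu}\|$$

*is at most $L/\sqrt n$.*

*Proof.* After a well-conditioned linear change of variables, the design in group 1 is $(\mathbf u,\mathbf Z)$. Here $\mathbf u$ holds the index values, and $\mathbf Z$ is a standard Gaussian matrix independent of $\mathbf u$ and of the residual vector $\mathbf r$.

Let $\Pi$ project onto the orthogonal complement of $\mathbf u$. The coefficients of $\mathbf r$ on $\mathbf Z$ and $\mathbf u$ are

$$v=(\mathbf Z^{\mathrm T}\Pi\mathbf Z)^{-1}\mathbf Z^{\mathrm T}\Pi\mathbf r,\qquad v_0=\frac{\mathbf u^{\mathrm T}\mathbf r-\mathbf u^{\mathrm T}\mathbf Zv}{\|\mathbf u\|^2}.$$

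Since $s=o(n)$, the least eigenvalue of $\mathbf Z^{\mathrm T}\Pi\mathbf Z$ is at least $cn$ with probability tending to one. Also $E\|\mathbf Z^{\mathrm T}\Pi\mathbf r\|^2\le Csn$. Thus $\|v\|^2=O_p(s/n)$. The law of $v$ is rotation invariant.

Given $(\mathbf u,\mathbf r)$, the vector $\mathbf Z^{\mathrm T}\mathbf u$ is independent of $v$. Together with $E(U_1R_1)=0$, this gives $v_0=O_p(n^{-1/2})$. By concentration on the sphere,

$$\max_x|x^{\mathrm T}\Delta|=O_p(\sqrt{L/n})$$

over any $3n$ vectors $x$ of bounded norm that are independent of group 1. Taking coordinate vectors shows that $\operatorname{sign}\hat\theta=\operatorname{sign}\theta$ with probability tending to one. We may therefore treat $\mathcal U$ as deterministic.

The bound $\|\hat\Omega\|\le C$ follows from $s=o(n)$. Taking $x=\Sigma\delta$ and $x=\Sigma\hat\Omega u$ gives the remaining claims about $\Delta$.

For fixed $x\neq0$, the variable $(n_1-s+1)\,x^{\mathrm T}\Sigma^{-1}x/x^{\mathrm T}\hat\Omega x$ is $\chi^2_{n_1-s+1}$. Apply its tail bound to $x=u\pm\Sigma\delta$ and polarize to bound the third quantity. Bernstein's inequality for products of Gaussian variables and a union bound handle the fourth. ∎

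### A.2 | Reduction to an ideal law

Condition on groups 1–3 and on the event of Lemma 1, and fix $(l,u)$. For a subject in group 4, write $\hat R=R^\circ+V$ with $V=\sigma Z+X\Delta$. The vector $(W,V,P,\xi)$ is Gaussian, and it is independent of $R^\circ$ given $W$.

Its covariance has eigenvalues in $[c,C]$. Indeed, it is the image of $(W,\sigma Z,N,N')$ under a bounded block triangular map with identity diagonal, plus an independent Gaussian vector with bounded covariance.

Define the *ideal law* by keeping the four marginal covariances and the law of $R^\circ$ given $W$, and by imposing

$$V\perp(W,P,\xi),\quad\operatorname{cov}(\xi,P)=0,\quad\operatorname{cov}(\xi,W)=\delta_lB,\quad\operatorname{cov}(P,W)=L^{-2}(u^{\mathrm T}\delta)B .$$

By Lemma 1, this changes the covariance by $O(L/\sqrt n)$. For centered Gaussian laws with covariances $S_1$ and $S_0$, the second moment of the likelihood ratio is $\det(\mathrm{Id}-\mathcal E^2)^{-1/2}$, where $\mathcal E=S_0^{-1/2}(S_1-S_0)S_0^{-1/2}$. Here it is at most $e^{CL^2/n}$. By Cauchy–Schwarz, every event concerning these variables in group 4 satisfies

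$$P(\text{event})\le e^{CL^2}P_{\rm ideal}(\text{event})^{1/2}. \tag{8}$$

There are at most $s(s+1)$ pairs $(l,u)$. It therefore suffices to bound each relevant error probability by $Cne^{-cL^4}$ under the ideal law, which we use from now on.

If $\delta_l=0$, then $\xi$ is independent of $(\hat R,P)$. Given the cell memberships, each standardized sum in (6) is centered Gaussian with bounded covariance. At most $n$ cells are occupied, so the required bound holds for every $u$.

Now let $\delta_l\ne0$, and choose $u\in\mathcal U$ with $|u^{\mathrm T}\delta|=\alpha$. This is possible because $\theta_I=a\delta_I$. We may write $V=\sigma Z+V'$, where $Z$ and $V'\sim N(0,\Delta^{\mathrm T}\Sigma\Delta\,\Psi)$ are independent of each other and of everything else. Then $R=R^\circ+\sigma Z$ has conditional density $f(y\mid W)$, and $\hat R=R+V'$.

### A.3 | The total signal

Let $\pi(x)$ and $\pi(x\mid w)$ be the marginal and conditional densities of $P$. Write $E(\xi\mid W,P)=\Gamma_1W+\Gamma_2P$, where the two matrices are bounded. For $O=(R,P)$ and $o=(y,x)$, put

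$$f_O(o)=E\{f(y\mid W)\pi(x\mid W)\},\qquad F(o)=E\{f(y\mid W)\pi(x\mid W)(\Gamma_1W+\Gamma_2x)\}.$$

Thus $f_O$ is the density of $O$, and $F/f_O=E(\xi\mid O=o)$.

Let $E'$ and $P'$ denote expectation and probability when the probe is made independent of $(W,R)$. Set $\Lambda=\pi(P\mid W)/\pi(P)$ and

$$\bar\Lambda=\frac{f_O}{f\pi}=E'(\Lambda\mid O),\qquad F_0=\frac{F}{f\pi}=E'\{\Lambda(\Gamma_1W+\Gamma_2P)\mid O\},\qquad \mathcal S=E'\|F_0\|^2 .$$

To bound $\mathcal S$, rotate $\mathbb R^m$ so that $B$ has diagonal entries $\sqrt{\psi_1},\dots,\sqrt{\psi_d}$ and is zero elsewhere. The standardized probe $\tilde P$ then has independent coordinates. For $j\le d$, $\tilde P_j$ is uncorrelated with $W_{j'}$ for $j'\neq j$, and its correlation $\alpha_j$ with $W_j$ satisfies $\alpha_j^2\ge c\alpha^2L^{-4}\ge\alpha^2L^{-5}$.

For a centered variable $G$ jointly Gaussian with $W$, and $\bar G=E(G\mid W)$,

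$$E(e^{G-\operatorname{var}G/2}\mid W)=e^{\bar G-\operatorname{var}\bar G/2}.$$

Apply this to linear combinations of $\xi_j$ and $\tilde P$, use $\operatorname{cov}(\xi,P)=0$, and compare coefficients. For $\gamma\in\mathbb N_0^d$ we obtain

$$E\{\xi_jH_\gamma(\tilde P)\mid W\}=\delta_l\sqrt{\psi_j(\gamma_j+1)}\ \prod_{i}\alpha_i^{\gamma_i}\ H_{\gamma+e_j}(W).$$

Also $E'\{F_{0j}H_\gamma(\tilde P)\mid R\}=E\{\xi_jH_\gamma(\tilde P)\mid R\}$. Bessel's inequality given $R$, followed by (4), yields

$$\mathcal S\ge c\,\delta_l^2\sum_{j\le d}\sum_\gamma(\gamma_j+1)\Big(\frac{\alpha^2}{L^5}\Big)^{|\gamma|}E\zeta_{\gamma+e_j}^2=c\,\delta_l^2\,\Phi'\Big(\frac{\alpha^2}{L^5}\Big)\ge\frac{cL^{12m+10}}n. \tag{9}$$

### A.4 | One cell carries enough signal

Return to the original coordinates. The function $\log\Lambda$ is a quadratic polynomial with coefficients $O(L^{-2})$. Hence $E'\Lambda^{cL^2}\le C$. By Jensen's and Markov's inequalities,

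$$P'(\bar\Lambda>2)\le Ce^{-cL^2},\qquad E'\|F_0\|^4\le C.$$

Assumption (A2) gives $P'(\|O\|>L^2)\le Ce^{-cL^2}$. By Cauchy–Schwarz and (9), these two events contribute at most $\mathcal S/2$ to $E'\|F_0\|^2$. Therefore

$$\int_{\|o\|\le L^2}\frac{\|F\|^2}{f_O}\ge\frac{\mathcal S}4 .$$

The ball has volume at most $CL^{4m}$, so some point $o_0$ in it satisfies

$$\|F(o_0)\|^2/f_O(o_0)\ge cL^{8m+10}/n. \tag{10}$$

The conditional densities are bounded, so Hölder's inequality gives $\|F(o_0)\|\le CL^2f_O(o_0)^{3/4}$. With (10), this implies

$$f_O(o_0)\ge n^{-2},\qquad\|F(o_0)\|\ge n^{-3/2}. \tag{11}$$

Let $\mathcal K$ be the cube of side $1/L$ centered at $o_0$. We control $f_O$ and $F$ on $\mathcal K$ in turn.

The density $f_O$ is a convolution with $N(0,c\,\mathrm{Id})$. Let $G_0$ denote this Gaussian summand. Then $\nabla\log f_O(o)=-E(G_0\mid O=o)/c$ and $E\{e^{\|G_0\|^2/(2c)}\mid O=o\}=C/f_O(o)$. Jensen's inequality gives $\|\nabla\log f_O\|\le C\sqrt{\log(C/f_O)}$. By (11), $\log f_O$ varies by $O(L^{-1/2})$ on $\mathcal K$. In particular $f_O\le2f_O(o_0)$ there.

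Next, replace $f(y\mid W)$ in the definition of $F$ by the $N(R^\circ,\sigma^2\mathrm{Id})$ density at $y$. This leaves $F$ unchanged and shows that it is entire, with norm at most $CL^2$ on the complex unit polydisc about $o_0$. Choose $j$ with $|F_j(o_0)|\ge\|F(o_0)\|/\sqrt m$. By Cauchy's estimates, the Taylor polynomial $\mathcal P$ of $F_j$ of degree $\lfloor L\rfloor$ satisfies

$$\sup_{\mathcal K}|F_j-\mathcal P|\le CL^2(m/L)^{L}\le n^{-3}.$$

Markov's inequality for polynomials bounds each partial derivative of $\mathcal P$ on $\mathcal K$ by $2L^3\sup_{\mathcal K}|\mathcal P|$. Near a maximizer of $|\mathcal P|$ there is thus a subcube of $\mathcal K$, of side $cL^{-3}$, on which $F_j$ has constant sign and $|F_j|\ge c\|F(o_0)\|$. This subcube contains a grid cell $\mathcal C$ together with all its neighbors.

By Lemma 1, $P(\|V'\|>L^{-4})\le Ce^{-cL^2}$. In view of (11) and $\int|F_j|\le C$, this event is negligible. Hence

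$$q_{\mathcal C}:=P\{(\hat R,P)\in\mathcal C\}\le Cf_O(o_0)L^{-8m},$$

$$\mu_{\mathcal C}:=\big|E[\xi_j1\{(\hat R,P)\in\mathcal C\}]\big|\ge c\|F(o_0)\|L^{-8m}.$$

Now (10) gives $n_1\mu_{\mathcal C}^2/q_{\mathcal C}\ge cL^{10}$.

Finally, truncate $\xi_j$ at $\pm L^2$. This alters the sample with probability at most $Cne^{-cL^4}$ and alters the mean by at most $Ce^{-cL^4}$. It follows that $\mu_{\mathcal C}\le2L^2q_{\mathcal C}$, and so $n_1q_{\mathcal C}\ge cL^6$.

By Bernstein's inequality, outside an event of probability $Ce^{-cL^6}$, the cell contains at most $2n_1q_{\mathcal C}$ subjects and the truncated sum has absolute value at least $n_1\mu_{\mathcal C}/2$. The standardized sum is then at least $cL^5>L^2$, so (6) holds. Applying (8) and a union bound completes the proof. ∎

## Web Appendix B | Proofs of Proposition 1 and Theorem 2

In the planted family, write $X=BG$ with $G$ a standard Gaussian $d\times p$ matrix. Since $\theta$ is known, a subject's data are equivalent to $z=(G,R)$. Let $Q$ make $G$ and $R$ independent with their true marginals. With $\delta^I=k^{-1/2}\mathbf 1_I$, the density of $z$ relative to $Q$ is

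$$\ell_I(z)=\frac{f(R\mid G\delta^I)}{f(R)}=1+\sum_{\gamma\ne0}\zeta_\gamma(R)H_\gamma(G\delta^I).$$

Writing $K=|I\cap I'|$, we have

$$E\{H_\gamma(G\delta^I)H_{\gamma'}(G\delta^{I'})\}=1(\gamma=\gamma')\,(K/k)^{|\gamma|}. \tag{12}$$

Let $\nu_0$ be the uniform prior. If $I'\sim\nu_0$, then $K$ is binomial with parameters $(k,1/b)$, whatever $I$ is. For independent $I,I'\sim\nu_0$,

$$E(K/k)^j\le(j/k+k/s)^j. \tag{13}$$

To see this, expand $K^j$ over $j$-tuples of covariates. A tuple with $i$ distinct entries contributes at most $b^{-2i}$. Each successive entry is either a repeat, with total weight at most $j$, or new, with total weight at most $sb^{-2}=k^2/s$.

### B.1 | Proof of Proposition 1

Expand $f(y\mid w)^{1/2}$ in Hermite polynomials and use (12). The Hellinger affinity of the laws indexed by $I$ and $I'$ is a power series in $K/k$. Its coefficients are nonnegative and sum to one, and its constant term is $1-\mathcal H$. The affinity is therefore at most $1-\mathcal H(1-K/k)$.

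At most $s^j$ sets $I'$ differ from $I$ in exactly $j$ blocks. By Markov's inequality for the square root of the likelihood ratio, the error probability is at most $\sum_{j\ge1}s^je^{-n\mathcal Hj/k}\le1/(s-1)$. ∎

### B.2 | Proof of Theorem 2

Let $\chi=1(\|R\|\le L^2)$ and $\psi_I=\chi(\ell_I-1)$. The event $\chi=0$ has probability at most $Ce^{-cL^2}$ under $Q$ and under every planted law.

By (12), $\langle\psi_I,\psi_{I'}\rangle_Q=\Phi_0(K/k)$, where $\Phi_0$ has nonnegative coefficients no larger than those of $\Phi$. Since $f(y\mid w)\le C$, we also have $\Phi_0(1)\le CL^{2m}$.

The main step shows that conditioning the prior on an event of probability $e^{-M}$ moves the mixture by an amount governed by the derivative $\Phi'$.

**Lemma 2.** *Let $\nu$ be $\nu_0$ conditioned on an event of probability at least $e^{-M}$. Then*

$$\|E_\nu\psi_I-E_{\nu_0}\psi_I\|_Q^2\le\kappa:=\frac{M\Phi'(t)}k+k\Phi_0(1)e^{-M}.$$

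*Proof.* The overlap $K$ is binomial whenever one of the two sets has law $\nu_0$. The left side therefore equals

$$E\Phi_0\Big(\sum_i\eta_i/k\Big)-E\Phi_0\Big(\sum_i\eta_i'/k\Big).$$

Here $I,I'\sim\nu$ are independent, and $\eta_i$ indicates that they agree in block $i$. The $\eta_i'$ are Bernoulli$(1/b)$, independent of each other and of $(I,I')$.

Let $p_i,p_i'\in\mathbb R^b$ be the conditional laws of the choices of $I$ and $I'$ in block $i$, given the earlier blocks. Let $p_0$ be uniform on a block. Then

$$P(\eta_i=1\mid\text{earlier blocks})-1/b=\langle p_i-p_0,\ p_i'-p_0\rangle\le d_i,$$

where $d_i=\tfrac12(\|p_i-p_0\|^2+\|p_i'-p_0\|^2)\le1$. Pinsker's inequality gives

$$\|p_i-p_0\|^2\le\tfrac12\|p_i-p_0\|_1^2\le\mathrm{KL}(p_i\|p_0).$$

By the chain rule, $\sum_iEd_i\le\mathrm{KL}(\nu\|\nu_0)\le M$.

Replace $\eta_i'$ by $\eta_i$ one block at a time. With $K_i=\sum_{j<i}\eta_j+\sum_{j>i}\eta_j'$, the difference above is at most

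$$\sum_{i=1}^kE\Big[d_i\Big\{\Phi_0\Big(\frac{K_i+1}k\Big)-\Phi_0\Big(\frac{K_i}k\Big)\Big\}\Big].$$

On the event $1+\sum_j(\eta_j+\eta_j')\le kt$, each increment is at most $\Phi'(t)/k$. Otherwise it is at most $\Phi_0(1)$.

The density of $\nu\otimes\nu$ relative to $\nu_0\otimes\nu_0$ is at most $e^{2M}$. The exceptional event thus has probability at most

$$e^{2M}P\{\mathrm{Bin}(2k,1/b)\ge4k/b+3M\}\le e^{-M},$$

because $Ee^{\mathrm{Bin}(2k,1/b)}\le e^{4k/b}$. ∎

**Lemma 3.** *The mixture density $\bar\ell=E_{\nu_0}\ell_I$ satisfies $Q(\bar\ell<1/2)\le e^{-2L}$.*

*Proof.* Let $\bar\psi_j$ be the part of $\chi(\bar\ell-1)$ of Hermite degree $j$ in $G$. Put $q=3L$ and $J=\lceil L\rceil$. For $j\le J$, equations (12) and (13) give

$$E_Q(\bar\psi_j^2\mid R)\le t^j\sum_{|\gamma|=j}\zeta_\gamma(R)^2.$$

Gaussian hypercontractivity bounds the $L^q$ norm of a polynomial of degree $j$ by $q^{j/2}$ times its $L^2$ norm. Apply it to $\bar\psi_j$ given $R$, and also to get $\|\zeta_\gamma\|_q\le\|H_\gamma\|_q\le q^{j/2}$. There are at most $m^j$ multi-indices of order $j$, so $\|\bar\psi_j\|_q\le(mq^2t)^{j/2}$.

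Since $mq^2t\le9m/L$, these norms sum to at most $1/(4e)$ for large $L$. Hence

$$Q\Big(\Big|\sum_{j\le J}\bar\psi_j\Big|>\frac14\Big)\le e^{-3L}.$$

The remaining terms have total second moment at most $\Phi_0(1)t^J\le CL^{2m-3L}$. Chebyshev's inequality and the bound on $Q(\chi=0)$ finish the proof. ∎

Fix a query $\phi$. Let $\mu_I$ be its mean under $I$, and let $\bar\mu=E_{\nu_0}\mu_I$. Replacing $\phi$ by $1-\phi$ if necessary, assume $\bar\mu\le1/2$. Lemma 3 gives $\|\phi\|_Q^2\le2\bar\mu+e^{-2L}$.

Each of the two sets

$$\big\{I:\ \pm\langle\phi,\ \psi_I-E_{\nu_0}\psi_I\rangle_Q>\sqrt\kappa\,\|\phi\|_Q\big\}$$

has prior probability below $e^{-M}$. Otherwise, conditioning on it and applying Cauchy–Schwarz would contradict Lemma 2. The inner product differs from $\mu_I-\bar\mu$ by at most $Ce^{-cL^2}$, and the hypotheses give $\kappa\le1/(100n)$ for large $s$. Outside the two sets, $\varepsilon=|\mu_I-\bar\mu|$ therefore satisfies

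$$\varepsilon^2\le\frac{2\bar\mu+1/n}{32n}.$$

Thus $\varepsilon\le1/4$ and $\mu_I\le3/4$. If $\varepsilon>1/n$, then $2\bar\mu+1/n\le2\mu_I+3\varepsilon$. This gives $29\varepsilon^2\le2\mu_I/n$, and so $\varepsilon^2\le\mu_I(1-\mu_I)/n$. Hence $\bar\mu$ is a valid answer except on a set of prior probability at most $2e^{-M}$.

Let the oracle answer $\bar\mu$ whenever this is valid, and $\mu_I$ otherwise. Condition on the random choices of the algorithm, and consider the run in which every answer is $\bar\mu$. Its queries and output do not depend on $I$. By a union bound, the actual run differs from it with probability at most $2e^{-M/2}$. The last assertion follows because each element of $A$ lies in $I$ with probability $k/s$. ∎

## Web Appendix C | Proof of Theorem 3

We adapt the cumulant method of Schramm and Wein (2022) to independent subjects and arbitrary kernels, using a dual certificate in the spirit of Sohn and Wein (2025). We keep the notation of Web Appendix B. Write $x_v=1(v\in I)$ and $x=x_l$.

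### C.1 | A cumulant bound

For a set $S$ of subjects, let $\kappa_S(z_S)$ be the joint cumulant of $x$ and $(\ell_I(z_i))_{i\in S}$ under $I\sim\nu_0$, with the data held fixed. Thus $\kappa_\emptyset=Ex$, and the moment–cumulant recursion reads

$$E_I\Big\{x\prod_{i\in S'}\ell_I(z_i)\Big\}=\sum_{S\subseteq S'}\kappa_S(z_S)\,E_I\prod_{i\in S'\setminus S}\ell_I(z_i). \tag{14}$$

A cumulant of two or more arguments vanishes if one of them is constant. By multilinearity, $\int\kappa_S\,dQ(z_i)=0$ for each $i\in S$.

Under the joint law of $I$ and the data, define

$$\Xi_S=\frac{\kappa_S(z_S)}{\prod_{i\in S}\ell_I(z_i)},\qquad\Xi=\sum_{1\le|S|\le D}\Xi_S .$$

Given $I$, each $\Xi_S$ has mean zero in every one of its arguments. The $\Xi_S$ are therefore centered and mutually orthogonal, and $E(T_{S'}\Xi_S)=0$ unless $S\subseteq S'$.

Multiplying (14) by $T_{S'}$ and integrating gives $E(T_{S'}\Xi)=\operatorname{cov}(T_{S'},x)$ for $|S'|\le D$. Hence $\operatorname{cov}(T,x)^2\le\operatorname{var}(T)\,E\Xi^2$.

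Let $\|\cdot\|_*$ be the $L^2$ norm for the measure $\{f(R)/\operatorname{ess\,inf}_wf(R\mid w)\}\,dQ$ and for its products. Then $E\Xi_S^2\le\|\kappa_S\|_*^2$. Writing $\kappa_q$ for $\kappa_S$ with $|S|=q$, we obtain

$$\frac{\operatorname{cov}(T,x)^2}{\operatorname{var}T}\le\sum_{q=1}^D\frac{n^q}{q!}\|\kappa_q\|_*^2. \tag{15}$$

In $\kappa_q$ we may replace $\ell_I$ by $\ell_I-1$. By (12), the degree $j$ parts of $\ell_I$ and $\ell_{I'}$ have $*$-inner product

$$\lambda_{*j}^2(K/k)^j=\lambda_{*j}^2k^{-j}\sum_{\mathbf v\in A^j}x_{\mathbf v}(I)x_{\mathbf v}(I'),\qquad x_{\mathbf v}=x_{v_1}\cdots x_{v_j}.$$

Parts of different degrees are orthogonal. Multilinearity now gives

$$\|\kappa_q\|_*^2=\sum_{j_1,\dots,j_q\ge1}\ \prod_{i=1}^q\frac{\lambda_{*j_i}^2}{k^{j_i}}\sum_{\mathbf v_i\in A^{j_i}}\operatorname{cum}(x,x_{\mathbf v_1},\dots,x_{\mathbf v_q})^2. \tag{16}$$

A cumulant of $q+1$ variables is a signed sum, over partitions $\mathcal B$, of products of moments. The absolute values of the coefficients sum to

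$$\sum_{\mathcal B}(|\mathcal B|-1)!\le(q+1)^q\le(D+1)^q.$$

Let $J=\lceil11DL\rceil\le12DL$. We split (16) according to whether all $j_i$ are at most $J$.

### C.2 | Terms of low degree

Suppose that $l,\mathbf v_1,\dots,\mathbf v_q$ contain $w$ distinct covariates. Every product of moments in the cumulant is at most $b^{-w}$. The squared cumulant is therefore at most $(D+1)^{2q}b^{-2w}$.

Different blocks are independent. The cumulant thus vanishes unless the tuples can be ordered so that each has an entry in a block already met by $l$ or by an earlier tuple. At the cost of a factor $q!$, assume this order.

Sum over the tuples successively, giving each new covariate weight $b^{-2}$ and each repeat weight one. Before any entry is chosen, at most $DJ$ covariates have appeared. For a tuple of length $j$:

* there are $j$ positions for the connecting entry;
* that entry has total weight at most $DJ+DJ\,b\cdot b^{-2}\le2DJ$;
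* every other entry has total weight at most $DJ+sb^{-2}\le kt$.

Each tuple therefore contributes a factor of at most

$$\sum_{j\le J}\lambda_{*j}^2k^{-j}\,j\,(2DJ)(kt)^{j-1}\le2DJ\,\Phi_*'(t)/k .$$

The covariate $l$ contributes $b^{-2}$. Since $2DJ(D+1)^2\le96D^4L$, these terms add at most

$$b^{-2}\sum_{q\ge1}\varrho^q\le2\varrho b^{-2}$$

to (15).

### C.3 | Terms of high degree

The terms of (16) with $j_1>J$ sum to the squared norm of the cumulant in which $\ell_I(z_1)-1$ is replaced by its part of degree above $J$.

Consider one product of moments in the partition formula for this cumulant. Its squared norm factorizes over the parts of the partition. Each factor is an expectation, over independent $I,I'\sim\nu_0$, of a product of inner products, possibly multiplied by $x(I)x(I')\le1$. The inner product for $z_1$ is at most $\Phi_*(1)(K/k)^J$, and each of the others is at most $\Phi_*(1)$. By (13), the squared norm is at most $\Phi_*(1)^qt^J$.

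Use the triangle inequality over partitions, and sum over the $q$ possible positions of a degree above $J$. The condition $t\le1/2$ forces $D+1\le s$ and $L\ge3$. The contribution to (15) is thus at most

$$\sum_{q=1}^D\frac{n^q}{q!}\,q\,(D+1)^{2q}e^{qL}2^{-J}\le e^{1+4DL}\,2^{-11DL}\le e^{-3L}\le b^{-2}e^{-L}.$$

Adding the two bounds and dividing by $\operatorname{var}x\ge1/(2b)$ proves the theorem. ∎

## Web Appendix D | Calculations for the examples

In all three examples, (A2) holds for a sufficiently large fixed $C_0$. For an independent copy $U'$ of $U$, the formula for the affinity of two normal laws gives

$$1-\mathcal H=E\exp\Big[-\tfrac18\{g(U)-g(U')\}^{\mathrm T}\Sigma_\epsilon^{-1}\{g(U)-g(U')\}\Big]. \tag{17}$$

**Example 1.** If all $\lambda_j$ vanished, $R$ would be independent of $W$ and $g$ would be constant. Hence $r<\infty$, and $\Phi'(t)\asymp t^{r-1}$ for $t\le1/2$. By (17), $\mathcal H$ is a positive constant.

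For time-invariant covariates, $E\{H_j(W)f(y\mid W)\}$ is a Gaussian convolution of the signed measure $E\{H_j(W);\ g(W)\mathbf 1_m\in\cdot\}$. It vanishes identically if and only if that measure does. So $r$ is the generative exponent of $g$.

Damian *et al.* (2024) show that every positive integer is the generative exponent of a smooth Lipschitz function, and that $u^2e^{-u^2}$ has exponent 4. When $r\ge2$ we have $E\{Wg(W)\}=0$, so $g$ is the residual part of $h(u)=au+g(u)$. This link is strictly increasing when $a>\sup|g'|$. For $g(u)=u^2e^{-u^2}$, $\sup|g'|<0.6$.

**Example 2.** Let $f_0$ be the error density. Since $g_0$ is bounded,

$$\frac{f(y\mid w)}{f_0(y)}=1+\tau y^{\mathrm T}\Sigma_\epsilon^{-1}g_0(Bw)+O(\tau^2e^{C\|y\|}),\qquad \frac{f(y\mid w)}{f_0(y)}\ge e^{-C(1+\|y\|)}.$$

Parseval's identity gives $\Phi_*(1)\le C\tau^2$. The term linear in $\tau$ is uncorrelated with $W$, so $\lambda_{*1}^2\le C\tau^4$. For $t\le1/2$,

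$$\Phi'(t)\le\Phi_*'(t)\le\lambda_{*1}^2+2t\Phi_*(1)\le C(\tau^4+\tau^2t).$$

This proves (7). Equation (17) gives $\mathcal H\ge c\tau^2$.

For the reverse bound, $H_j(U_1)$ is a unit-norm combination of the $H_\gamma(W)$ with $|\gamma|=j$. Thus, for any nonzero square-integrable $\varphi(R)$,

$$\lambda_j^2\ge\frac{[E\{H_j(U_1)\varphi(R)\}]^2}{E\varphi(R)^2}.$$

Under the two stated moment conditions, $\varphi=R_1^2$ gives $\lambda_1^2\ge c\tau^4$, and $\varphi=R_1$ gives $\lambda_2^2\ge c\tau^2$.

**Example 3.** Here $d=1$ and $a=1$. The function $f(y\mid\cdot)$ has period $2\pi/\omega$, and its Fourier coefficients are bounded by $\sup_wf(y\mid w)$. Let $\tilde f(y\mid\cdot)$ be its convolution with $N(0,1/2)$. The convolution multiplies the $j$th coefficient by $e^{-j^2\omega^2/4}$. So $\tilde f(y\mid\cdot)$ is within $Ce^{-\omega^2/4}\sup_wf(y\mid w)$ of a constant.

By Mehler's formula,

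$$\Phi_*(1/2)=\int\frac{\operatorname{var}\tilde f(y\mid W/\sqrt2)}{\inf_wf(y\mid w)}\,dy\le Ce^{-\omega^2/2}\int\frac{\sup_wf(y\mid w)^2}{\inf_wf(y\mid w)}\,dy\le Ce^{-\omega^2/2}.$$

The last integral is bounded because $|g|\le1/2$, and it also bounds $\Phi_*(1)$. By convexity, $\Phi_*'(t)\le4\Phi_*(1/2)$ for $t\le1/4$.

Finally, $\operatorname{var}\cos(\omega W)\ge c$ for $\omega\ge1$. Hence (17) gives $\mathcal H\ge c\,\omega^{-2q}$, and Proposition 1 gives the stated sample size for exhaustive search. ∎
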